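\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ce}[1]{\left\lceil #1\right\rceil}

\begin{document}
\begin{frontmatter}
\title{Iterated Defect Transformations of Quasi-Copulas:\\ Longest Chains and Typical Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Repeating the main defect transformation carries a bivariate quasi-copula to a copula. We determine how fast the defects disappear and which copula is typically reached. After $k$ steps every rectangle has volume at least $-1/(k+3)$, and on a grid of size $n\ge3$ a copula is reached within $n-2$ steps. Both bounds are sharp. We deduce that the chain of dual pairs found by Ko\v{s}ir and Perrone is the unique longest one among alternating sign matrices of size $n\ge4$. We then prove that a typical quasi-copula, in the sense of Baire category, is carried to the upper Fr\'echet bound by the main transformation and to the lower Fr\'echet bound by the opposite one.
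\end{abstract}

\begin{keyword}
Imprecise copulas \sep Quasi-copulas \sep Defects \sep Alternating sign matrices \sep Baire category
\end{keyword}
\end{frontmatter}

\section{Introduction}

When the available information does not single out one probability distribution, it is natural to work with lower and upper bounds, as in the theory of imprecise probability \cite{Walley}. For the dependence between two random variables this leads to \emph{imprecise copulas} \cite{MMPV}. Their bounds are \emph{quasi-copulas}, which may assign negative volume to a rectangle, although never less than $-1/3$ \cite{NQRU}.

\smallskip
Dibala, Saminger-Platz, Mesiar and Klement \cite{DSMK} used these negative volumes to define transformations of quasi-copulas. The \emph{main} transformation sends $Q$ to the least $Q_M$ such that $(Q,Q_M)$ is an imprecise copula. The \emph{opposite} transformation gives the greatest lower partner $Q_O$ (see also \cite[Thm.~7]{OS}). It is shown in \cite{DSMK} that the iterates of either transformation converge to a copula. This divides the quasi-copulas into classes, one for each limit.

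\smallskip
If $P_M=Q$ and $Q_O=P$, then $(P,Q)$ is a \emph{dual pair}. Such pairs arose in the work of Omladi\v{c} and Stopar \cite{OS}. Ko\v{s}ir and Perrone \cite{KP} found that the dense alternating sign matrices (ASM) $F_n^{n-1},\dots,F_n^2$ of Brualdi and Schroeder \cite{BS} form a chain of dual pairs. It runs from a neighbor of the lower Fr\'echet bound $W$ to a neighbor of the upper bound $M$, and it cannot be extended. Recently, Ko\v{s}ir, Perrone and Stopar \cite{KPS} showed that the transformations preserve ASM, extended dense dual pairs to the unit square, and found dual pairs of ASM that contain no copula.

\smallskip
The chain of \cite{KP} is a surprising orbit. Its normalized defects are only $1/n$, yet they survive for $n-2$ steps and drive the quasi-copula all the way to $M$. We ask how exceptional this is. \emph{Can an orbit last longer, and how many orbits end at $M$?} To our knowledge, neither question has been considered.

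We show that the length of this chain is exceptional. No orbit on the same grid lasts longer, and no other chain of dual pairs of ASM of that size is as long. On the unit square the same argument extends the bound $-1/3$ to the sharp bound $-1/(k+3)$ for the $k$-th iterate. The destination of the chain, on the other hand, is typical: the class of $M$ is a dense $G_\delta$ set in the uniform metric. In particular, every copula has arbitrarily small perturbations, among quasi-copulas, that are carried to $M$. Baire category was applied to quasi-copulas earlier in \cite{DFT}, where the copulas are shown to be nowhere dense.

\smallskip
Section~\ref{sec:prelim} collects the definitions and the known results that we use. Section~\ref{sec:length} treats the decay of defects and the length of chains. In Section~\ref{sec:belts} we construct ASM whose orbits can be followed exactly on thin strips of the grid. We use them in Section~\ref{sec:typical} to find the typical limit, and we close with some open questions.

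\section{Quasi-copulas, their transformations, and dual pairs}\label{sec:prelim}

In this section we fix a notation that covers both the discrete and the full-domain case, and we relate the two.

\subsection{Quasi-copulas and alternating sign matrices}

Let $D$ be either $L_n=\{0,1,\dots,n\}$ or $[0,n]$. A \emph{quasi-copula} on $D^2$ is a function $Q$ that is increasing and $1$-Lipschitz in each variable and satisfies $Q(x,0)=Q(0,x)=0$ and $Q(x,n)=Q(n,x)=x$. It lies between $W(x,y)=\max\{0,x+y-n\}$ and $M(x,y)=\min\{x,y\}$. To \emph{normalize} $Q$ is to divide its arguments and values by $n$.

The \emph{main corners} of $R=[x,x']\times[y,y']$ are $(x,y)$ and $(x',y')$, and the other two are its \emph{opposite corners}. Its volume is
\[V_Q(R)=Q(x,y)+Q(x',y')-Q(x,y')-Q(x',y).\]
The number $|V_Q(R)|$ is at most the length of either side of $R$, and $V_Q(R)\ge0$ if $R$ touches the boundary of $D^2$ \cite{GQRS}. We call $R$ \emph{negative} if $V_Q(R)<0$. A quasi-copula is a \emph{copula} if it has no negative rectangle, and it is \emph{proper} otherwise.

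A quasi-copula on $L_n^2$ has \emph{minimal range} if its values are integers. The volumes of its unit squares then form an ASM $A$, and every ASM arises in this way \cite{AST}. We write $Q=Q(A)$.

\subsection{The main and the opposite transformation}

For $p=(x,y)$ and $p'=(x',y')$ put
\[\gamma_Q(p,p')=Q(x',y)+Q(x,y')-Q(x',y').\]
We call $p$ and $p'$ \emph{comparable} if $(x'-x)(y'-y)\ge0$. They are then the main corners of a rectangle $R$, and $\gamma_Q(p,p')=Q(p)-V_Q(R)$. The main transformation is
\begin{equation}\label{eq:main}
Q_M(p)=\max\{\gamma_Q(p,p');\ p'\text{ comparable with }p\}.
\end{equation}
Thus $Q_M(p)>Q(p)$ exactly when $p$ is a main corner of a negative rectangle. Similarly, $Q_O(p)$ is the minimum of $\gamma_Q(p,p')$ over all $p'$ with $(x'-x)(y'-y)\le0$.

The following facts hold for both kinds of domain. The functions $Q_M$ and $Q_O$ are quasi-copulas \cite[Thm.~4.3]{DSMK}, and they have minimal range if $Q$ does \cite[Thm.~3.3]{KPS}. The reflection $Q(x,y)\mapsto x-Q(x,n-y)$ interchanges the two transformations \cite[Lemma~6]{OS}. Finally, $(P,P_M)$ is an imprecise copula for every quasi-copula $P$ \cite[Thm.~7]{OS}. We need only two of the four defining inequalities of an imprecise copula, which here read
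\begin{equation}\label{eq:IC}
P_M(q)-P(q)\ \ge\ -V_{P_M}(R)\qquad\text{whenever $q$ is an opposite corner of $R$.}
\end{equation}

We write $Q^{(0)}=Q$ and $Q^{(k+1)}=(Q^{(k)})_M$. This sequence increases and converges uniformly to a copula $Q^{(\infty)}$ \cite{DSMK}. By \eqref{eq:main}, each map $Q\mapsto Q^{(k)}$ is continuous in the uniform norm $\|\cdot\|$.

\begin{definition}
A \emph{chain of length} $l\ge2$ is a sequence $Q_1,\dots,Q_l$ of proper quasi-copulas in which each $(Q_j,Q_{j+1})$ is a dual pair. The \emph{width} of a dual pair $(P,Q)$ is $\|Q-P\|$.
\end{definition}

\begin{example}\label{ex:F}
For $1\le k\le n$, the quasi-copula $Q(F_n^k)$ is the function $\fl{(x+y-k+1)/2}$, truncated below by $W$ and above by $M$. It is proper if and only if $2\le k\le n-1$, and then
\[Q(F_n^k)_M=Q(F_n^{k-1}),\qquad Q(F_n^k)_O=Q(F_n^{k+1})\]
by \cite[Thm.~4.8]{KP}. So $Q(F_n^{n-1}),\dots,Q(F_n^2)$ is a chain of length $n-2$ for $n\ge4$.
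\end{example}

\subsection{Extensions to the full domain}

Defects of particular extensions are studied in \cite{KPS}. We only need values on the grid lines, and for these the choice of extension is immaterial.

\begin{lemma}\label{lem:ext}
Let $S$ have minimal range on $L_n^2$, and let $\hat S$ be any quasi-copula on $[0,n]^2$ that extends $S$, such as the bilinear one.
\begin{enumerate}
\item[(a)] $\hat S$ is linear with slope $0$ or $1$ on each edge of the grid.
\item[(b)] If $p=(x,y)$ with $y\in L_n$ and $\hat S_M(p)>\hat S(p)$, then the maximum in \eqref{eq:main} is attained at a point of $L_n^2$.
\item[(c)] $\hat S_M$ extends $S_M$, and $\hat S_O$ extends $S_O$.
\end{enumerate}
\end{lemma}

\begin{proof}
An increasing $1$-Lipschitz function that grows by $0$ or $1$ on a unit interval is linear there. This gives (a).

For (b), take a maximizer $(x',y')$. By (a), the function $s\mapsto\hat S(s,y)-\hat S(s,y')$ is monotone between consecutive integers. So we can move $x'$ to an integer without decreasing $\gamma_{\hat S}$. We do not pass $x$, since there $\gamma_{\hat S}$ equals $\hat S(p)$. Now $s\mapsto\hat S(x,s)-\hat S(x',s)$ is monotone between consecutive integers, and we move $y'$ in the same way.

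Part (c) follows from (b) and reflection.
\end{proof}

\section{Decay of defects and the longest chains}\label{sec:length}

Our first results come from applying \eqref{eq:IC} repeatedly, backwards along an orbit.

\begin{theorem}\label{thm:decay}
Let $k\ge0$.
\begin{enumerate}
\item[(a)] If $Q$ is a quasi-copula on $[0,1]^2$, then
\[Q^{(k+1)}(x,y)-Q^{(k)}(x,y)\le\frac{1-|x-y|}{k+3}.\]
In particular, $V_{Q^{(k)}}(R)\ge-1/(k+3)$ for every rectangle $R$. This volume bound is attained for every $k$.
\item[(b)] If $Q$ is any quasi-copula on $L_n^2$, $n\ge3$, then $Q^{(k+1)}(x,y)=Q^{(k)}(x,y)$ whenever $|x-y|>n-k-3$. In particular, $Q^{(n-2)}$ is a copula. The number $n-2$ cannot be lowered.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $d_k=Q^{(k+1)}-Q^{(k)}$ and suppose that $d_k(x,y)=\delta>0$. By symmetry assume $y\ge x$. In case (a) put $n=1$ and $h=\delta$. In case (b) put $h=1$.

For any quasi-copula, a rectangle of volume at most $-\delta$ has both sides at least $h$ and lies in $[h,n-h]^2$. In case (b) this just says that it is nondegenerate and avoids the boundary. In case (a) we use that a volume is bounded in absolute value by each side. Indeed, the rectangle that joins the given one to a side of the square has volume at least $\delta$, because their union has nonnegative volume.

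The point $p_k=(x,y)$ is a main corner of a rectangle of $Q^{(k)}$-volume at most $-\delta$. Let $p_{k-1}$ be its opposite corner with the smaller first coordinate. The second coordinate minus the first is larger at $p_{k-1}$ than at $p_k$ by at least $h$. If $k\ge1$, then $d_{k-1}(p_{k-1})\ge\delta$ by \eqref{eq:IC}, and we can repeat the step. After $k+1$ steps we arrive at a point of $[h,n-h]^2$. Hence
\[y-x+(k+1)h\le n-2h,\]
which proves the bounds in (a) and (b).

By Example~\ref{ex:F}, the $(n-3)$-th iterate of $Q(F_n^{n-1})$ is $Q(F_n^2)$, which has a square of volume $-1$. So (b) is sharp. For (a), take $n=k+3$, extend, normalize, and use Lemma~\ref{lem:ext}(c).
\end{proof}

\begin{corollary}
In a chain of length $l$ on $[0,1]^2$ all dual pairs have the same width, which is at most $1/(l+2)$. Hence there is no infinite chain. The largest width of a dual pair on $[0,1]^2$ is $1/4$.
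\end{corollary}

\begin{proof}
Both $\|Q_M-Q\|$ and $\|Q-Q_O\|$ equal $-\min_RV_Q(R)$. This positive number is therefore constant along a chain, and Theorem~\ref{thm:decay}(a) applies to $Q_l=Q_1^{(l-1)}$.

To attain $1/4$, let $P$ extend $Q(F_4^3)$. Applying the two transformations alternately to $P$ gives a dual pair in the limit \cite[Prop.~10]{OS}. By Lemma~\ref{lem:ext}(c) it extends $(Q(F_4^3),Q(F_4^2))$, so its normalized width is at least $1/4$.
\end{proof}

\begin{theorem}\label{thm:unique}
Let $n\ge4$. Every chain on $L_n^2$ has length at most $n-2$. The only chain of this length whose members have minimal range is $Q(F_n^{n-1}),\dots,Q(F_n^2)$.
\end{theorem}

\begin{proof}
Since $Q_l=Q_1^{(l-1)}$ is proper, Theorem~\ref{thm:decay}(b) gives $l\le n-2$. Suppose that $l=n-2$ and $Q_1=Q(A)$ for an ASM $A$.

We obtain $Q_1$ and $Q_2$ from $Q_l$ by $n-3$ and $n-4$ opposite transformations, respectively. By the reflection of Theorem~\ref{thm:decay}(b), the function $Q_1-(Q_1)_O$ vanishes unless $x+y=n$, and $(Q_1)_M-Q_1=Q_2-(Q_2)_O$ vanishes unless $|x+y-n|\le1$. So a negative rectangle of $Q_1$ has its opposite corners on the line $x+y=n$, and its main corners satisfy $|x+y-n|\le1$. It is therefore a unit square on the antidiagonal.

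It follows that every entry $-1$ of $A$ lies on the antidiagonal and that its four neighbors are equal to $1$. A maximal run of $s-2$ such entries and their neighbors form a submatrix $F_s^{s-1}$. The rows and columns of this submatrix contain no further $-1$, hence no further nonzero entry. Thus $A$ has a block form with exactly one nonzero block in each block row and block column, and each nonzero block is $[1]$ or some $F_s^{s-1}$.

As in the patchwork argument of \cite[\S3]{KP}, the main transformation acts on such blocks separately. Indeed, a rectangle that is not inside one block splits into pieces that touch the borders of their blocks, so it is not negative. By Example~\ref{ex:F}, $Q_1^{(s-2)}$ is a copula, where $s$ is the size of the largest block. Since $Q_1^{(n-3)}$ is proper, we get $s=n$ and $A=F_n^{n-1}$.
\end{proof}

\section{Belt construction}\label{sec:belts}

We now turn to the limit of the iteration. Our aim is to perturb a given quasi-copula so that its value at one point keeps rising until it almost reaches $M$.

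The construction is suggested by the known dual pairs. Up to truncation by $W$ and $M$, consecutive members of the chain in Example~\ref{ex:F} are the floor and the ceiling of a linear function with values in $\frac12\mathbb Z$. The pair of \cite[Ex.~11]{OS}, generalized in \cite[\S5]{KP}, has the same form with values in $\frac13\mathbb Z$. We use values in $\frac1m\mathbb Z$ with $m$ large, and we prescribe them only on thin horizontal strips. Throughout, the first coordinate is drawn horizontally, and \emph{line} $y$ means $L_N\times\{y\}$.

We will use that, for integers $\lambda,\mu,\nu$,
\begin{equation}\label{eq:round}
\fl{\frac\lambda m}+\fl{\frac\mu m}-\fl{\frac\nu m}\le\ce{\frac{\lambda+\mu-\nu}m},\quad\text{with equality if $m$ divides $\lambda$ and $\mu$.}
\end{equation}

\subsection{A single belt}

Fix integers $m\ge3$, $0<x_0<N$ and $0\le b\le N-m+1$. The \emph{belt} $J=\{b,\dots,b+m-1\}$ consists of $m$ consecutive lines of $L_N^2$. For $a:L_N\to\mathbb Z$ and $y\in J$ put
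\[\phi_a(x,y)=a(x)+y-b,\qquad E_a(x,y)=\min\left\{x,\,y,\,\fl{\phi_a(x,y)/m}\right\}.\]
A point of the belt is \emph{free} if $E_a=\fl{\phi_a/m}$ there. We write $a^+=a+m-1$, so that
\[E_{a^+}=\min\{M,\ce{\phi_a/m}\}.\]
For each $x$, let $z(x)$ be the unique element of $J$ such that $m$ divides $\phi_a(x,z(x))$. Note that $E_{a^+}=E_a$ at $(x,z(x))$.

\begin{definition}
The function $a$ is a \emph{profile} if it satisfies the following conditions:
\begin{enumerate}
\item[(P1)] On $\{0,\dots,x_0\}$, the function $u(x)=(mx-a(x))/(m-1)$ has integer values and increments $0$ or $1$, with $u(0)\le0$ and $u(x_0)\ge m$.
\item[(P2)] On $\{x_0,\dots,N\}$, the function $v(x)=(mb-a(x))/(m-1)$ has integer values and increments $0$ or $-1$, with $v(x_0)\ge m$ and $v(N)\le-m$.
\end{enumerate}
\end{definition}

For a profile $a$ and $j=y-b$ we have
\begin{equation}\label{eq:uv}
\phi_a(x,y)=\begin{cases}mx-(m-1)u(x)+j,&x\le x_0,\\ my-(m-1)(v(x)+j),&x\ge x_0.\end{cases}
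\end{equation}
Modulo $m$ these two expressions are $u(x)+j$ and $v(x)+j$. The increments of $a$ lie in $[0,m]$, and $a(x_0)\le m\min\{x_0,b\}$. Hence the term $y$ may be dropped from the minimum defining $E_a$ when $x\le x_0$, and the term $x$ may be dropped when $x\ge x_0$. By \eqref{eq:uv}, the point $(x,y)$ is then free if $x\le x_0$ and $u(x)\ge0$, or if $x\ge x_0$ and $v(x)+j\ge0$.

The next lemma is the key to the construction. It assumes nothing further about the values of $P$ outside the belt.

\begin{lemma}\label{lem:belt}
Let $a$ be a profile, and let $P$ be a quasi-copula on $L_N^2$ with $P=E_a$ on the belt.
\begin{enumerate}
\item[(a)] We have $P_M\ge E_{a^+}$ on the belt.
\item[(b)] If $P_M=E_{a^+}$ on the belt, then $P^{(2)}\le E_{a^{++}}$ on the belt.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a point $p=(x,y)$ of the belt with $E_{a^+}(p)>E_a(p)$, and let $j=y-b$. Then $\phi_a(p)=mw+\theta$ for integers $w<M(p)$ and $0<\theta<m$, and $E_{a^+}(p)=w+1$. By \eqref{eq:uv}, we have $u(x)\ge1$ if $x\le x_0$, and $v(x)+j\ge1$ if $x\ge x_0$. We make two observations about such a point.

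\smallskip
(i) \emph{The point $(x,z(x))$ is free.} This is clear for $x\le x_0$. For $x\ge x_0$, the number $v(x)+z(x)-b$ is a multiple of $m$ greater than $-m$, so it is nonnegative.

\smallskip
(ii) \emph{On each side of $x$ there is an $x'$ such that $(x',y)$ is free and $\phi_a(x',y)$ has remainder less than $\theta$ modulo $m$.} We look to the left first. If $x\le x_0$, choose $x'$ with $u(x')=u(x)-1$, which gives the remainder $\theta-1$. If $x>x_0$, every remainder occurs among the $x'\le x_0$ with $0\le u(x')<m$. On the right, choose $x'$ with $v(x')=v(x)-1$ if $x\ge x_0$. If $x<x_0$, every remainder occurs among the $x'\ge x_0$ with $0\le v(x')<m$.

\smallskip
For (a) it suffices to consider such points $p$. Put $y'=z(x)$, and choose $x'$ as in (ii) on the side that makes $p'=(x',y')$ comparable with $p$. Write $\phi_a(x',y)=mw_1+\theta_1$ with $0\le\theta_1<\theta$, and $\phi_a(x,y')=mw_2$. Then $P(x',y)=w_1$ and $P(x,y')=w_2$. Since
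\[\phi_a(p')=m(w_1+w_2-w)+\theta_1-\theta,\]
we have $P(p')\le w_1+w_2-w-1$. Thus $\gamma_P(p,p')\ge w+1$.

For (b), put $Q=P_M$ and $\psi=\phi_{a^+}$. Now let $p=(x,y)$ be any point of the belt with $Q_M(p)>Q(p)$, and let $p'=(x',y')$ be a maximizer in \eqref{eq:main}. We claim that some $z\in J$ satisfies
\begin{equation}\label{eq:z}
Q(x,y')-Q(x',y')\le Q(x,z)-\fl{\psi(x',z)/m}.
\end{equation}
If $y'\in J$, take $z=y'$. Indeed, $Q(p')<Q_M(p')\le M(p')$, so $Q(p')=\fl{\psi(p')/m}$.

Suppose that $y'\notin J$. The point $(x',y)$ is an opposite corner of a negative rectangle of $Q$, so $E_{a^+}>E_a$ there by \eqref{eq:IC}. Take $z=z(x')$. By (i),
\[P(x',z)=\phi_a(x',z)/m=\fl{\psi(x',z)/m}.\]
As $y'\notin J$, the points $(x,z)$ and $p'$ are comparable. Applying \eqref{eq:IC} to their rectangle with $q=(x',z)$ gives \eqref{eq:z}.

From \eqref{eq:z} and \eqref{eq:round} we obtain
\[Q_M(p)\le\fl{\frac{\psi(x',y)}m}+\fl{\frac{\psi(x,z)}m}-\fl{\frac{\psi(x',z)}m}\le\ce{\frac{\psi(p)}m}.\]
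Since also $Q_M\le M$, this proves (b).
\end{proof}

\begin{proposition}\label{prop:run}
Let $a$ be a profile, and let $P$ be a quasi-copula on $L_N^2$ such that $P=E_a$ and $P_M=E_{a^+}$ on the belt. Then $P^{(\infty)}(x_0,b)\ge M(x_0,b)-m$.
\end{proposition}

\begin{proof}
Put $a_t=a+t(m-1)$. By Lemma~\ref{lem:belt} and induction, $P^{(t+1)}=E_{a_{t+1}}$ on the belt as long as $a_t$ is a profile. Each step lowers $u$ and $v$ by $1$. So the first $a_t$ that is not a profile has $\min\{u(x_0),v(x_0)\}=m-1$. For this $t$ we have $a_t(x_0)=mM(x_0,b)-(m-1)^2$, and hence $P^{(t)}(x_0,b)\ge M(x_0,b)-m$.
\end{proof}

\subsection{Belts along a given alternating sign matrix}\label{sec:many}

Large defects of the quasi-copula that we perturb could destroy a single belt in the first step. We therefore place a belt along every line of a coarse grid, and we show that together they survive until those defects have vanished.

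Let $S$ have minimal range on $L_n^2$ with $n\ge3$. Let $S_k$ be the $k$-th iterate of a fixed extension of $S$ to $[0,n]^2$. Fix integers $1\le r\le n-1$ and $m\ge3$. For a large multiple $K$ of $m$ put
\[B=2m(n+1),\qquad N=nK+(n+1)B,\qquad G=\frac{m-1}mK,\qquad x_0=r(K+B).\]
We call the intervals $X_c=[c(K+B),\,c(K+B)+B]$, $c\in L_n$, \emph{posts}, and the intervals of length $K$ between them \emph{spans}. We define two continuous functions on $[0,N]$:
\begin{itemize}
\item $\xi$ equals $c$ on $X_c$ and is linear on each span.
\item $\alpha$ starts at $\alpha(0)=0$ and has slope $1$ on $[0,x_0]$. To the right of $x_0$ it has slope $m-1$ on the posts and slope $0$ on the spans.
\end{itemize}
Note that $m$ divides $\alpha(N)$. For $i,k\in L_n$ let
\begin{align*}
b_i&=\alpha(N)/m-(m-1)(n+1)+i(G+m-1),\\
a_{k,i}(x)&=\alpha(x)+(m-1)\bigl(K\,S_k(\xi(x),i)+i+k\bigr).
\end{align*}
As $K\to\infty$ we have
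\begin{equation}\label{eq:beta}
\frac{b_i}N\to\beta_i=\frac{r+(m-1)i}{mn}\in(0,1).
\end{equation}
So for large $K$ the belts $J_i=\{b_i,\dots,b_i+m-1\}$ lie strictly between lines $0$ and $N$. They are separated by \emph{gaps} of height $G$. On $J_i$ we write $\phi_k$ and $E_k$ for $\phi_a$ and $E_a$ with $a=a_{k,i}$ and $b=b_i$.

Each $a_{k,i}$ is a profile. Indeed, by Lemma~\ref{lem:ext} the function $KS_k(\xi(x),i)$ has integer values at integers, slope $0$ on the posts, and slope $0$ or $1$ on each span. Moreover,
\[u(x)=x-KS_k(\xi(x),i)-i-k,\qquad v(N)=i(m-1)-k-m(n+1).\]
Hence $u(0)\le0$, $v(N)\le-m$, $u(B)\ge m$ and $v(N-B)=v(N)+B\ge m$. This also shows that \emph{all belt points with $B-m\le x\le N-B+m$ are free.}

Across a gap we have
\[\phi_k(x,b_{i+1})-\phi_k(x,b_i+m-1)=mG\bigl(S_k(\xi(x),i+1)-S_k(\xi(x),i)\bigr).\]
So $E_k$ grows across a gap by an amount in $[0,G]$. In addition,
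\begin{equation}\label{eq:gap}
\text{if $x$ lies in a post, then $E_k(x,\cdot)$ grows across each gap by exactly $0$ or $G$.}
\end{equation}
For the inner posts this holds because their belt points are free. On $X_0$ the function $\phi_k$ grows by $0$ and the term $y$ may be dropped from $E_k$. On $X_n$ it grows by $mG$ and the term $x$ may be dropped.

We now define $P$ on $L_N^2$. We prescribe $P=E_0$ on the belts, $P(x,0)=0$ and $P(x,N)=x$. Between two consecutive prescribed lines $y_1<y_2$ we put
\begin{equation}\label{eq:fill}
P(x,y)=\min\{P(x,y_1)+y-y_1,\ P(x,y_2)\}.
\end{equation}
On a belt line $y$, the function $E_0(\cdot,y)$ runs from $0$ to $y$ with increments $0$ or $1$. In particular $W\le E_0\le M$. Together with the bound across gaps, this gives $0\le P(x,y_2)-P(x,y_1)\le y_2-y_1$ for all consecutive prescribed lines. Hence $P$ is a quasi-copula of minimal range.

\begin{proposition}\label{prop:survive}
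We have $P^{(k)}=E_k$ on all belts for $0\le k\le n$. Consequently,
\[P^{(\infty)}(x_0,b_r)\ge M(x_0,b_r)-m.\]
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:decay}(b) and Lemma~\ref{lem:ext}, $S_{n-1}=S_n$ on the grid lines, so $a_{n,r}=a_{n-1,r}^+$. The second claim therefore follows from the first by applying Proposition~\ref{prop:run} to $P^{(n-1)}$.

We prove the first claim by induction. Assume that it holds up to some $k<n$, put $Q=P^{(k)}$, and let $p=(x,y)$ with $y\in J_i$. If $p'=(x',y')$ is comparable with $p$ and $y'\in J_{i'}$, then
\begin{equation}\label{eq:lift}
\phi_k(x',y)+\phi_k(x,y')-\phi_k(p')=\phi_{k+1}(p)-(m-1)-(m-1)Ke,
\end{equation}
where
\[e=S_{k+1}(\xi(x),i)-\gamma_{S_k}\bigl((\xi(x),i),(\xi(x'),i')\bigr)\ge0.\]

\smallskip
\emph{Step 1: the lower bound $Q_M(p)\ge E_{k+1}(p)$.} If $S_{k+1}=S_k$ at $(\xi(x),i)$, this is Lemma~\ref{lem:belt}(a). Otherwise Lemma~\ref{lem:ext}(b) gives a maximizer $(c,i')\in L_n^2$ for $S_k$ at $(\xi(x),i)$. Its rectangle is negative, so $i'\ne i$, $c\ne\xi(x)$, and both $c$ and $\xi(x)$ lie in $(0,n)$.

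Along $X_c$ the increments of $\phi_k$ are all $1$ or all $m-1$. So we can choose $x'\in X_c$ and $y'\in J_{i'}$ such that $m$ divides $\phi_k(x',y)$ and $\phi_k(x,y')$. Then $p'$ is comparable with $p$, all four corners are free, and $e=0$. By \eqref{eq:lift} and the equality case of \eqref{eq:round}, $\gamma_Q(p,p')=\fl{\phi_{k+1}(p)/m}$, as required.

\smallskip
Since $Q_M\le M$, it remains to prove
\begin{equation}\label{eq:upper}
Q_M(p)\le\fl{\phi_{k+1}(p)/m}.
\end{equation}
The right-hand side is at least $\ce{\phi_k(p)/m}$. So we may assume that $Q_M(p)>Q(p)$. Let $p'=(x',y')$ be a maximizer in \eqref{eq:main}.

\smallskip
\emph{Step 2: $p'$ lies on a belt.} Then $p'$ is free, because $Q(p')<Q_M(p')\le M(p')$. At the two opposite corners we have $Q\le\fl{\phi_k/m}$. So \eqref{eq:round} and \eqref{eq:lift} give \eqref{eq:upper}.

If $k=0$, we can always reduce to this case. By \eqref{eq:fill}, the function $s\mapsto P(x,s)-P(x',s)$ is monotone between consecutive prescribed lines, so $p'$ can be moved to such a line. That line belongs to a belt, since negative rectangles avoid the boundary. From now on let $k\ge1$.

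\smallskip
\emph{Step 3: the two outer belts.} For $h\in\{0,n\}$ the function $S_k(\cdot,h)$ does not depend on $k$. So Lemma~\ref{lem:belt}, applied to $P^{(k-1)}$ and to $Q$, shows that $Q_M=E_{k+1}$ on $J_h$. We may therefore assume that $0<i<n$.

It also follows that, for each abscissa, $J_h$ contains a point where $Q_M=Q$. Such a point is not a main corner of a negative rectangle. Hence, for any $x_1<x_2$, the increments $\Delta(s)=Q(x_2,s)-Q(x_1,s)$ satisfy
\begin{equation}\label{eq:shield}
\Delta(s)\ge\min_{J_h}\Delta\ \text{ if $s$ is above $J_h$,}\qquad \Delta(s)\le\max_{J_h}\Delta\ \text{ if $s$ is below $J_h$.}
\end{equation}
If $y'$ is above $J_n$ or below $J_0$, then \eqref{eq:shield} lets us move $p'$ vertically into that belt without decreasing $\gamma_Q$. Step 2 then applies.

\smallskip
\emph{Step 4: $y'$ lies in a gap and $x'$ in a post.} By \eqref{eq:gap}, $Q(x',\cdot)$ has constant slope $0$ or $1$ across the gap. So $s\mapsto Q(x,s)-Q(x',s)$ is monotone there. We move $p'$ to an adjacent belt and apply Step 2.

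\smallskip
\emph{Step 5: $y'$ lies in a gap and $x'$ in the interior of a span.} Put
\[f(s)=Q(x,y')+Q(s,y)-Q(s,y'),\]
so that $f(x)=Q(p)<f(x')=Q_M(p)$. The slope $\sigma$ of $a_{k,i}$ on this span is $1$ or $m$ if the span is to the left of $x_0$, and $0$ or $m-1$ if it is to the right.

If $\sigma\in\{0,m\}$, then $Q(\cdot,y)$ has constant slope $0$ or $1$ on the span, so $f$ is monotone there. We move $x'$ to an end of the span without decreasing $f$, and hence without passing $x$. Step 4 applies.

If $\sigma=1$, then both $a_{k,i}$ and $a_{k,0}$ have slope $1$ on the span and on the post to its left. Let $s$ be interior to the span. From $s-m$ to $s$, the function $Q$ grows by exactly $1$ on line $y$ and on every line of $J_0$. By \eqref{eq:shield} it grows by at least $1$ on line $y'$. Thus $f(s-m)\ge f(s)$. We move $x'$ to the left in steps of $m$, and we never land on $x$. If we reach a post without jumping over $x$, Step 4 applies. Otherwise we stop at a maximizer with $x<x'<x+m$, and
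\[Q_M(p)\le Q(x',y)=\fl{\frac{\phi_k(p)+x'-x}m}\le\ce{\frac{\phi_k(p)}m}.\]

If $\sigma=m-1$, then both $a_{k,i}$ and $a_{k,n}$ have slope $m-1$ on the span and on the post to its right. From $s$ to $s+m$, the function $Q$ grows by exactly $m-1$ on line $y$ and on every line of $J_n$. By \eqref{eq:shield} it grows by at most $m-1$ on line $y'$. Thus $f(s+m)\ge f(s)$. Moving $x'$ to the right in steps of $m$, we either reduce to Step 4 or stop at a maximizer with $x-m<x'<x$. In the latter case
\[Q_M(p)\le Q(x',y)+x-x'=\fl{\frac{\phi_k(p)+x-x'}m}\le\ce{\frac{\phi_k(p)}m}.\]
This proves \eqref{eq:upper} in all cases and completes the induction.
\end{proof}

\section{The limit of a typical quasi-copula}\label{sec:typical}

Proposition~\ref{prop:survive} controls the limit at one point only, but Baire's theorem lets us combine countably many points. Let $\mathcal Q$ be the compact space of all quasi-copulas on $[0,1]^2$ with the uniform metric.

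\begin{theorem}\label{thm:typical}
The set $\{Q\in\mathcal Q;\ Q^{(\infty)}=M\}$ is a dense $G_\delta$ subset of $\mathcal Q$. So is the set of quasi-copulas whose main iterates converge to $M$ and whose opposite iterates converge to $W$.
\end{theorem}

\begin{proof}
For rational $t,\eta\in(0,1)$ let
\[\mathcal U_{t,\eta}=\{Q;\ Q^{(\infty)}(t,t)>t-\eta\}=\bigcup_{k\ge0}\{Q;\ Q^{(k)}(t,t)>t-\eta\}.\]
These sets are open. Their intersection is the class of $M$, because $M$ is the only quasi-copula whose diagonal section is the identity. We show that each of them is dense.

Let $Q\in\mathcal Q$ and $\varepsilon>0$. Choose $m,n\ge3$ such that $r=nt$ is an integer and $2/m+2/n<\varepsilon$. The function $S(c,i)=\fl{nQ(c/n,i/n)}$ is a quasi-copula of minimal range on $L_n^2$. Construct $P$ from $S$ as in Section~\ref{sec:many}, and let $P_K\in\mathcal Q$ be a normalized extension of $P$. We let $K\to\infty$ with the other data fixed.

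Both $x_0/N$ and $b_r/N$ tend to $t$. By Proposition~\ref{prop:survive}, Lemma~\ref{lem:ext}(c) and the Lipschitz property, $P_K^{(\infty)}(t,t)\to t$. So $P_K\in\mathcal U_{t,\eta}$ for large $K$.

For $x\in X_c$ we have $x/N\to c/n$. By \eqref{eq:beta} and the definition of $E_0$,
\[P_K\left(\frac cn,\beta_i\right)\to\frac{\min\{c,r\}+(m-1)S(c,i)}{mn}.\]
The truncation by $M$ plays no role here, since the right-hand side is at most $\min\{c/n,\beta_i\}$. This limit is within $1/m$ of $S(c,i)/n$, and $\beta_i$ is within $1/m$ of $i/n$. Hence $\limsup|P_K-Q|\le2/m+1/n$ at each point $(c/n,i/n)$. The difference of two quasi-copulas is $1$-Lipschitz in each variable, so
\[\limsup_{K\to\infty}\|P_K-Q\|\le\frac2m+\frac2n<\varepsilon.\]

Baire's theorem now gives the first assertion. By reflection, the quasi-copulas whose opposite iterates converge to $W$ also form a dense $G_\delta$ set. The intersection of two such sets is again one.
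\end{proof}

\begin{corollary}\label{cor:cont}
The map $Q\mapsto Q^{(\infty)}$ on $\mathcal Q$ is continuous at $Q$ if and only if $Q^{(\infty)}=M$. In particular, it is discontinuous at every copula other than $M$.
\end{corollary}

\begin{proof}
The condition is necessary because the class of $M$ is dense. Conversely, let $Q^{(\infty)}=M$ and $\varepsilon>0$. Then $\|M-Q^{(k)}\|<\varepsilon$ for some $k$. The same inequality holds for all $P$ near $Q$, and $P^{(k)}\le P^{(\infty)}\le M$.
\end{proof}

\begin{corollary}
Let $Q\in\mathcal Q$ and $\varepsilon>0$. For every sufficiently large $N$ there is an $N\times N$ ASM within $\varepsilon$ of $Q$ that is carried by $N-2$ main transformations to a permutation matrix within $\varepsilon$ of $M$, and by $N-2$ opposite transformations to a permutation matrix within $\varepsilon$ of $W$. Distances refer to the normalized quasi-copulas on the grid.
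\end{corollary}

\begin{proof}
Choose $P$ in the second set of Theorem~\ref{thm:typical} with $\|P-Q\|<\varepsilon$. Normalized extensions of the quasi-copulas $\fl{NP(x/N,y/N)}$ on $L_N^2$ converge to $P$. Now apply Corollary~\ref{cor:cont}, Lemma~\ref{lem:ext}(c) and Theorem~\ref{thm:decay}(b), together with their reflections.
\end{proof}

\section{Conclusions}

The main transformation removes negative volume at a rate that is uniform over all bivariate quasi-copulas, and the dense matrices $F_n^k$ show that this rate is exact. The copula that it produces is unstable unless it is $M$. The classes of all other copulas together form a set of first category.

\smallskip
Two questions remain open. Theorem~\ref{thm:unique} uses duality, and we do not know whether $F_n^{n-1}$ is the only ASM of size $n$ that needs all $n-2$ steps. Also, Theorem~\ref{thm:typical} concerns category and not probability. It would be interesting to know whether a large uniformly random ASM is carried close to the identity matrix.

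\begin{thebibliography}{99}
\bibitem{AST} I.~Aguil\'o, J.~Su\~ner, J.~Torrens, Matrix representation of discrete quasi-copulas, \emph{Fuzzy Sets and Systems} 159 (2008), 1658--1672.
\bibitem{BS} R.~A.~Brualdi, M.~W.~Schroeder, Alternating sign matrices and their Bruhat order, \emph{Discrete Mathematics} 340 (2017), 1996--2019.
\bibitem{DSMK} M.~Dibala, S.~Saminger-Platz, R.~Mesiar, E.~P.~Klement, Defects and transformations of quasi-copulas, \emph{Kybernetika} 52 (2016), 848--865.
\bibitem{DFT} F.~Durante, J.~Fern\'andez-S\'anchez, W.~Trutschnig, Baire category results for quasi-copulas, \emph{Dependence Modeling} 4 (2016), 215--223.
\bibitem{GQRS} C.~Genest, J.~J.~Quesada Molina, J.~A.~Rodr\'iguez Lallena, C.~Sempi, A characterization of quasi-copulas, \emph{Journal of Multivariate Analysis} 69 (1999), 193--205.
\bibitem{KP} T.~Ko\v{s}ir, E.~Perrone, Discrete imprecise copulas, arXiv:2408.15352 (2024).
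\bibitem{KPS} T.~Ko\v{s}ir, E.~Perrone, N.~Stopar, Dense alternating sign matrices and imprecise copulas, arXiv:2607.06178 (2026).
\bibitem{MMPV} I.~Montes, E.~Miranda, R.~Pelessoni, P.~Vicig, Sklar's theorem in an imprecise setting, \emph{Fuzzy Sets and Systems} 278 (2015), 48--66.
\bibitem{NQRU} R.~B.~Nelsen, J.~J.~Quesada Molina, J.~A.~Rodr\'iguez Lallena, M.~\'Ubeda Flores, Some new properties of quasi-copulas, in: \emph{Distributions with Given Marginals and Statistical Modelling}, Kluwer, 2002, 187--194.
\bibitem{OS} M.~Omladi\v{c}, N.~Stopar, Final solution to the problem of relating a true copula to an imprecise copula, \emph{Fuzzy Sets and Systems} 393 (2020), 96--112.
\bibitem{Walley} P.~Walley, \emph{Statistical Reasoning with Imprecise Probabilities}, Chapman and Hall, 1991.
\end{thebibliography}
\end{document}
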